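# Kernel-based Distributed Learning Beyond Convex Losses: The Sharp Number of Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the average of $m$ Tikhonov regularized kernel estimators computed on disjoint parts of a sample of size $N$. Outside least squares, its optimality has been established for convex losses and a small number of machines. We prove that it attains the optimal rate $N^{-\beta/(\beta+p)}$ whenever $m\lesssim N^{(\beta+p-s)/(2\beta+2p)}$, where $\beta$, $p$ and $s$ are the exponents of the source, capacity and sup-norm conditions. The loss need not be convex or smooth. This limit on $m$ is sharp up to a constant, and we determine the exact worst-case rate beyond it. The proof controls the bias of a local estimator through a maximum principle for the expected optimal value of a linearly perturbed problem.

**Keywords:** Divide-and-conquer; Learning rate; Maximum principle; Nonconvex loss; Quantile regression.

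## 1. Introduction

A standard way to learn a prediction rule is to minimize an empirical loss over a reproducing kernel Hilbert space (RKHS) with a Tikhonov penalty. The loss depends on the task: logistic for classification, the check loss for quantiles, and a bounded, hence nonconvex, loss when gross outliers are expected. For least squares, the optimal rates under source and capacity conditions go back to Caponnetto and De Vito (2007). Rates for other convex losses are given by Marteau-Ferey et al. (2019) and Kalogridis (2026).

When the sample is too large for one machine, one can split it into $m$ parts of size $n=N/m$, solve the problem on each part, and average. The main question is how large $m$ may be before the optimal rate is lost. For least squares this has been studied in depth (Zhang et al., 2015; Lin et al., 2017; Liu et al., 2018; Lin and Cevher, 2020).

For general convex losses the closest work is Lian and Guo (2026), which extends Lian (2022). Write $\beta=1+2r$ for the smoothness of the target, $j^{-1/p}$ for the eigenvalue decay, and $s$ for the sup-norm exponent. For $p=s$, their Theorem 2 and Corollary 2 give the optimal rate when

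$$
m\lesssim N^{\frac{\beta-s}{3(\beta+s)}}\quad\text{(smooth losses)},\qquad 
m\lesssim N^{\frac{(1-s)(\beta-s)}{(5-s)(\beta+s)}}\quad\text{(Lipschitz losses)}. \tag{1}
$$

They leave open whether these conditions are tight.

In this work we show that, for every $m$, the suitably tuned average $\bar f$ satisfies

$$
\|\bar f-f_0\|^2\lesssim N^{-\frac{\beta}{\beta+p}}+n^{-\frac{2\beta}{\beta+p+s}}, \tag{2}
$$

both in expectation and with high probability. The improvements are as follows.

- **More machines.** For $p=s$, both conditions in (1) are replaced by $m\lesssim N^{\beta/(2\beta+2s)}$. For convex losses the estimator is unchanged, with no bias correction or extra communication.
- **No convexity.** The same result holds for nonconvex losses, with each local problem minimized over a bounded range of fitted values. Examples are the Tukey, Welsch, Cauchy and truncated losses at any fixed scale.
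- **Weaker conditions on the kernel.** Eigenvalue decay replaces the empirical entropy condition. For $r>0$ no sup-norm assumption is needed, since $s=1$ is allowed.
- **Sharpness.** For the quantile loss, (2) cannot be improved in the worst case by any choice of the penalty. For the logistic loss, the limit on $m$ is sharp for every kernel with eigenvalues of order $j^{-1/s}$ and sup-norm exponent $s$.

Lian and Guo bound the distance between each local estimator and its linear approximation. Averaging removes much of this remainder, so what matters is its expectation. This observation is familiar for parametric models (Zhang et al., 2013; Rosenblatt and Nadler, 2016). Volgushev et al. (2019) used it for quantile regression on $d$ spline functions, allowing $\min\{\sqrt{N/d},N/d^2\}$ machines up to logarithms. Our setting has no local basis, possibly no empirical Hessian, and a minimizer that may jump when one observation changes.

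We therefore add a linear term to the objective and study the expected optimal value as a function of that term. Where a paraboloid touches this function from above, the minimizer is automatically stable on average (Lemmas 4 and 5). We bound the bias at that point and transfer the bound to the original problem.

Several ingredients have precedents. Touching by paraboloids comes from the theory of viscosity solutions (Crandall et al., 1992). Linear perturbations are used to stabilize nonconvex minimizers in online learning (Agarwal et al., 2019). Replacing one observation is the basic device of stability theory (Bousquet and Elisseeff, 2002). Locating an optimizer through concentration of optimal values is in the spirit of Chatterjee (2014).

Among other related papers, Liu et al. (2020) give covering-number bounds for averaging with smooth losses. Meng et al. (2026) treat distributed gradient descent with nonconvex robust losses, but their optimal rates require the scale of the loss to grow with $N$, so that it approaches least squares. Chang et al. (2026) study kernel quantile regression over networks, using smoothing and random features.

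Section 2 gives the setting and Section 3 the results. Section 4 compares the limits on $m$, and Section 5 concludes. The appendices contain all proofs.

*Notation.* We write $\|\cdot\|$ for the norm of $L^2(\rho_x)$, where $\rho_x$ is the law of $x$. For a vector, $\|a\|_n^2=n^{-1}\sum_i a_i^2$, and for a function, $\|f\|_n^2=n^{-1}\sum_i f(x_i)^2$. On the RKHS $\mathcal H$ we use

$$\langle f,g\rangle=E[f(x)g(x)]+\lambda\langle f,g\rangle_{\mathcal H},\qquad \|f\|_\lambda^2=\langle f,f\rangle .$$

Unit vectors, tensor products and Hilbert–Schmidt norms refer to this inner product. We put $[Z]_k=(E|Z|^k)^{1/k}$, with $\|Z\|_\lambda$ in place of $|Z|$ when $Z$ takes values in $\mathcal H$. Finally, $\operatorname{osc}_I g=\sup_I g-\inf_I g$.

## 2. One-shot distributed learning with a general loss

Let $\mathcal H$ be a separable RKHS with measurable kernel $K$. Let $\mathcal Lf=\int K(x,\cdot)f(x)\,d\rho_x$, with eigenvalues $s_1\ge s_2\ge\cdots$. An i.i.d. sample $(x_i,y_i)_{i\le N}$ is split into fixed sets $\mathcal S_1,\dots,\mathcal S_m$ of size $n$. Given a constant $B$, define

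$$
\widehat f_j\in\operatorname*{arg\,min}_{f\in\mathcal H:\ \max_{i\in\mathcal S_j}|f(x_i)|\le B}\ \frac1n\sum_{i\in\mathcal S_j}\ell(y_i,f(x_i))+\lambda\|f\|_{\mathcal H}^2,\qquad \bar f=\frac1m\sum_{j=1}^m\widehat f_j . \tag{3}
$$

Ties are broken by a measurable rule based on the local data. **For a convex loss the constraint may be dropped**, which gives the estimator of Lian and Guo (2026). Our upper bounds cover both versions. The lower bounds concern the unconstrained version.

We assume that the following hold for a constant $M\ge1$ and all $x$.

**(A1)** (Loss) We have $\ell(y,z')-\ell(y,z)=\int_z^{z'}\psi(y,t)\,dt$, where $\psi$ is measurable and right-continuous in $t$. There is $G=G(x,y)\ge1$ such that $|\psi(y,z)|\le G$ for $|z|\le B$ and, for every interval $I\subseteq[-B,B]$,
$$E[e^{G/M}\mid x]\le2,\qquad E[G^2\operatorname{osc}_I\psi(y,\cdot)\mid x]\le M|I|.$$

**(A2)** (Risk) We have $\|f_0\|_\infty\le B-1$. The function $R_x(t)=E[\ell(y,f_0(x)+t)-\ell(y,f_0(x))\mid x]$ satisfies $R_x(t)\ge t^2/M$ whenever $|f_0(x)+t|\le B$. For some $\gamma(x)\in[1/M,M]$,
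$$|R_x'(t)-\gamma(x)t|\le Mt^2\qquad(|t|<1).$$

**(A3)** (Source condition) We have $K(x,x)\le M$ and $f_0=\mathcal L^rg_0$, with $r\in[0,1/2]$ and $\|g_0\|_{\mathcal H}\le M$. We put $\beta=1+2r$.

**(A4)** (Capacity condition) For some $p\in(0,1)$, $s_j\le Mj^{-1/p}$.

**(A5)** (Sup-norm condition) For some $s\in[p,1]$ with $s<\beta$, all $f\in\mathcal H$ satisfy $\|f\|_\infty\le M\|f\|^{1-s}\|f\|_{\mathcal H}^s$.

Assumption (A1) allows $\psi$ to jump in either direction, provided a jump is unlikely to fall in a given short interval. It holds for smooth losses with a conditionally sub-exponential score. It also holds for convex Lipschitz losses whenever $R_x'$ is uniformly Lipschitz.

Assumption (A2) is a conditional, differentiated form of the risk expansion (A6) of Lian and Guo. Their assumptions do not formally imply our conditional ones. However, Proposition 1 verifies ours for their two main examples under the same hypotheses that they use.

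Assumption (A4) is weaker than their entropy condition, with $p=1/\alpha$ in their notation. The inequality in (A5) is automatic for $s=1$. The requirement $s<\beta$ excludes only the pair $(r,s)=(0,1)$.

**Proposition 1** *Let $\|f_0\|_\infty\le B-1$. Then (A1) and (A2) hold, for some $M$, in the following cases.*

*(a) The loss is logistic and $f_0$ is the log-odds function.*

*(b) The loss is the quantile loss and $f_0$ is the conditional $\tau$-quantile. The conditional density of $y-f_0(x)$ and its derivative are uniformly bounded, and the density at zero is uniformly positive.*

*(c) The loss is $\varrho(z-y)$, where $\varrho$ is even, nonconstant, Lipschitz and nondecreasing on $[0,\infty)$, and $\varrho'$ has bounded variation. The error $y-f_0(x)$ is independent of $x$ and has an even density $g$, with $g'$ bounded, continuous and negative on $(0,\infty)$.*

Case (c) includes the Huber, Tukey, Welsch and Cauchy losses with Gaussian or Student errors. It also includes $\min(u^2,c)$ and $\min(|u|,c)$, which are neither convex nor smooth.

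## 3. Main results

Fix $\iota\in(0,\beta-s]$. For the upper bounds we assume

$$
M^{-1}n^{-2/(2s+p+\iota)}\le\lambda\le Mn^{-1/(\beta+p)}. \tag{4}
$$

The right endpoint is the optimal penalty for a single machine. Unless stated otherwise, $c,C,\lambda_0$ are positive constants depending only on $M,B,r,p,s,\iota$. Put

$$
D=\lambda^{-p},\qquad \kappa^2=\lambda^{-s},\qquad q=\lambda^{-\min(p,\iota)/8},
$$
$$
\varepsilon=\sqrt{D/n},\qquad w=\kappa\sqrt D/n,\qquad b=\lambda^{\beta/2}+w,\qquad \eta=qD^{1/4}/\sqrt n .
$$

Here $\varepsilon$ will bound the error of a local estimator, $b$ its bias, and $b+\eta$ its error in any fixed direction. By (4), $\kappa b\le C\lambda^{\iota/2}$, and by definition $\kappa^2\eta^2=q^2\kappa w$. For $\lambda\le1$ we therefore have

$$
q^8\le D,\qquad cq^8\kappa^2\le n\le C\lambda^{-3},\qquad b+q\eta\le C\varepsilon,\qquad \kappa(b+\eta)\le C/q. \tag{5}
$$

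We begin with six lemmas on one machine, whose observations are numbered $1,\dots,n$. In them and in Theorem 1 we take $\lambda\le\lambda_0$, so that $q$ is large and $q\ge\log n$.

Let $\phi_x=(\mathcal L+\lambda)^{-1}K(x,\cdot)$, so that $f(x)=\langle f,\phi_x\rangle$. Write $\phi_i=\phi_{x_i}$, $h_i=1+\|\phi_i\|_\lambda^2$ and $\gamma_i=\gamma(x_i)$.

**Lemma 1** *There is an event $\mathcal E$, determined by $X=(x_1,\dots,x_n)$, with $P(\mathcal E)\ge1-e^{-q}$, on which*
$$
\tfrac12\|f\|_\lambda^2\le\|f\|_n^2+\lambda\|f\|_{\mathcal H}^2\le\tfrac32\|f\|_\lambda^2\qquad(f\in\mathcal H),
$$
*and $\max_ih_i\le C\kappa^2$, $n^{-1}\sum_ih_i\le CD$, $\|h\|_n/n\le Cw$. Moreover,*
$$
\lambda|\langle f_0,f\rangle_{\mathcal H}|\le M\lambda^{\beta/2}\|f\|_\lambda\qquad(f\in\mathcal H). \tag{6}
$$

In Lemmas 2–6 we condition on a design in $\mathcal E$. The next lemma replaces the loss by a minorant whose expectation has no stationary point other than the truth.

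**Lemma 2** *Let $\mu=1/(2M)$ and $\delta=1/(8M^3)$. There are nonrandom $C^1$ functions $Q_i$ on $\mathbb R$, and functions $\xi_i(t)=\int_0^t\zeta_i$ and variables $G_i\ge1$ determined by $y_i$, with these properties.*

*(i) $Q_i(0)=0$, $\mu\le Q_i'(t)/t\le C$ and $|Q_i'(t)-\gamma_it|\le Ct^2$.*

*(ii) $E\zeta_i(t)=0$, $|\zeta_i|\le G_i$, $Ee^{G_i/C}\le2$, and $E[G_i^2\operatorname{osc}_I\zeta_i]\le C|I|$ for all intervals $I$.*

*(iii) If $|f_0(x_i)+t|\le B$, then $Q_i(t)+\xi_i(t)\le\ell(y_i,f_0(x_i)+t)-\ell(y_i,f_0(x_i))$. Equality holds for $|t|\le\delta$.*

Let $\mathbb V$ be the finite-dimensional span of $f_0$, the $K(x_i,\cdot)$ and the $\phi_i$. For $\theta,v\in\mathbb V$ define

$$
F(\theta)=\frac1n\sum_i(Q_i+\xi_i)(\theta(x_i))+\lambda\|\theta\|_{\mathcal H}^2+2\lambda\langle f_0,\theta\rangle_{\mathcal H},
$$
$$
W(v)=\max_{\theta\in\mathbb V}\{\langle v,\theta\rangle-F(\theta)\},\qquad V(v)=EW(v).
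$$

Let $\theta_v$ be any measurable maximizer. The functions $W$ and $V$ are convex even when $F$ is not.

**Lemma 3** *There is a constant $C_0$ such that, for all $v\in\mathbb V$,*
$$
0\le V(v)\le C_0(\varepsilon^2+\|v\|_\lambda^2),\qquad [\theta_v]_{2q}\le C(\varepsilon+\|v\|_\lambda),
$$
$$
[W(v)-V(v)]_q\le C\eta^2(1+\|v\|_\lambda/\varepsilon).
$$

The following is the maximum principle on which the proof rests.

**Lemma 4** *Let $A=\max(2C_0,2/\mu)$. The function $V(v)-A\|v\|_\lambda^2$ has a maximizer $v_*$, and $\|v_*\|_\lambda\le\varepsilon$. Put*
$$\theta_*=\theta_{v_*},\qquad \bar\theta=E\theta_*,\qquad \Delta(a)=W(v_*+a)-W(v_*)-\langle a,\theta_*\rangle\ge0 .$$
*Then, for all $a\in\mathbb V$ and all unit vectors $e\in\mathbb V$,*
$$
\bar\theta=2Av_*,\qquad E\Delta(a)\le A\|a\|_\lambda^2,\qquad [\langle e,\theta_*-\bar\theta\rangle]_q\le C\eta .
$$

Write $u_i=\theta_*(x_i)$. The first-order condition for locally Lipschitz functions (Clarke, 1983, Section 2.3) gives generalized derivatives $\widehat\zeta_i$ of $\xi_i$ at $u_i$, which we select measurably, such that

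$$
\frac1n\sum_i\{Q_i'(u_i)+\widehat\zeta_i\}g(x_i)+2\lambda\langle\theta_*+f_0,g\rangle_{\mathcal H}=\langle v_*,g\rangle\qquad(g\in\mathbb V). \tag{7}
$$

They satisfy $\inf_I\zeta_i\le\widehat\zeta_i\le\sup_I\zeta_i$ for every open interval $I$ containing $u_i$. The next lemma says that $\widehat\zeta_i$ is nearly centered and nearly uncorrelated with the solution.

**Lemma 5** *For every unit vector $e\in\mathbb V$ and every bounded Lipschitz function $\Gamma$,*
$$
\big|E[\widehat\zeta_i\,\Gamma(\langle e,\theta_*-\bar\theta\rangle)]\big|\le\frac Cn\Big(\|\Gamma\|_\infty h_i+\operatorname{Lip}(\Gamma)\sqrt{h_i}\Big).
$$

Applying it in (7), first to the covariance and then to the mean, bounds the bias of the perturbed problem.

**Lemma 6** *We have $\|\bar\theta\|_\lambda\le Cb$.*

We now remove the perturbation, the minorant and the conditioning.

**Theorem 1** *Assume (A1)–(A5), (4) and $\lambda\le\lambda_0$. Let $\theta=\widehat f_j-f_0$, let $X$ be the design on machine $j$, and let $k=\sqrt q$. Then*
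$$
[E(\theta\mid X)]_2\le Cb,\qquad [\theta]_k\le C\varepsilon,
$$
$$
\sup_{\|e\|_\lambda=1}[\langle e,\theta\rangle]_k\le C(b+\eta),\qquad \Big[\max_{i\in\mathcal S_j}|\theta(x_i)|\Big]_k\le C/q .
$$

Our main result follows by averaging.

**Theorem 2** *Assume (A1)–(A5) and (4). For every $m\ge1$,*
$$
\|\bar f-f_0\|^2+\lambda\|\bar f-f_0\|_{\mathcal H}^2\le C\left(\lambda^{\beta}+\frac{\lambda^{-p}}{N}+\frac{\lambda^{-p-s}}{n^2}\right)
$$
*holds in expectation, and also with probability at least $1-\exp(-\lambda^{-\min(p,\iota)/16})$.*

**Corollary 1** *Assume (A1)–(A5) and let $\lambda\asymp N^{-1/(\beta+p)}+n^{-2/(\beta+p+s)}$. Then Theorem 2 applies with $\iota=\beta-s$, and its bound is of order*
$$N^{-\frac{\beta}{\beta+p}}+n^{-\frac{2\beta}{\beta+p+s}}.$$
*In particular, $\lambda\asymp N^{-1/(\beta+p)}$ gives the rate $N^{-\beta/(\beta+p)}$ whenever*
$$
m\lesssim m_*:=N^{\frac{\beta+p-s}{2(\beta+p)}}.
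$$

The rate $N^{-\beta/(\beta+p)}$ is minimax optimal when $s_j\asymp j^{-1/p}$. See Blanchard and Mücke (2018) for Gaussian errors, a model that also covers quantile regression, and Lian and Guo (2026, Appendix B) for logistic regression. The next two results show that the second term is also necessary for $\bar f$.

**Theorem 3** *Consider the logistic model. Assume (A3)–(A5) with $p=s$ and $s_j\asymp j^{-1/s}$, and suppose that $f_0(x)\ne0$ almost surely. Under (4), for all large $n$ and all $m$,*
$$
\|E\bar f-f_0\|\ge c\,\lambda^{-s}/n-C\lambda^{\beta/2},
$$
*where the constants may also depend on the kernel and the distribution.*

For $\lambda\asymp N^{-1/(\beta+s)}$, the right side is at least $(c\,m/m_*-C)\lambda^{\beta/2}$. So, within the range (4), the optimal rate is lost as soon as $m/m_*\to\infty$. For $\iota<\beta-s$ this range extends beyond $m_*$ by a power of $N$. In the worst case, no other penalty helps.

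**Theorem 4** *Consider the quantile loss with any $\tau\in(0,1)$, and any $r,p,s$ allowed in (A3)–(A5). There are constants $M,B,c>0$ with the following property. For every large $n$, some kernel and distribution satisfy (A1)–(A5) and, for all $m$,*
$$
\inf_{\lambda>0}\|E\bar f-f_0\|^2\ge c\,n^{-\frac{2\beta}{\beta+p+s}} .
$$

Since $E\|\bar f-f_0\|^2\ge\|E\bar f-f_0\|^2$, Corollary 1 gives the exact worst-case order of the risk of the optimally tuned average, for every $m$.

**Remark 1** For least squares, Lin and Cevher (2020) allow almost $N^{(\beta+p-1)/(\beta+p)}$ machines without a sup-norm condition. Liu et al. (2018) allow almost $N^{1/(1+s)}$ for smoothing splines, where $r=0$ and $p=s$. Both quantities equal $m_*^2$. In these cases, passing from least squares to a general loss reduces the number of machines to its square root. Giving up smoothness and convexity costs nothing further.

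## 4. Numerical comparison

Table 1 evaluates the exponents in (1) and Corollary 1 for $r=0$ and $p=s$. The values $s=1/4$ and $s=1/2$ correspond to Sobolev spaces of order two and one on an interval.

*Table 1: Exponent $a$ such that the optimal rate is guaranteed for $m\lesssim N^a$.*

| | $s\to0$ | $s=1/4$ | $s=1/2$ | $s\to1$ |
|---|---|---|---|---|
| Lian and Guo, smooth convex loss | $1/3$ | $1/5$ | $1/9$ | $0$ |
| Lian and Guo, Lipschitz convex loss | $1/5$ | $9/95$ | $1/27$ | $0$ |
| Corollary 1, convex or not (sharp) | $1/2$ | $2/5$ | $1/3$ | $1/4$ |

In all rows the failure probability is exponentially small in a power of $N$. Our power is smaller than theirs, and we have not optimized it.

## 5. Conclusions

We have determined how many machines plain averaging can use in kernel learning with a general loss, and its worst-case error beyond that number. This answers the tightness question of Lian and Guo (2026) for their main examples and extends the theory to nonconvex losses.

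The pair $(r,s)=(0,1)$ and the hinge loss are not covered. For nonconvex losses our results concern global solutions of (3). It would be useful to know whether the outputs of descent algorithms obey the same bias bound.

## Appendix A: Proofs of the upper bounds

We use four known inequalities.

**(T1)** Let $X_i$ be i.i.d. positive operators with $\|X_i\|_{\rm op}\le U$, $\|EX_i\|_{\rm op}\le1$ and $\operatorname{tr}EX_i\le d$, where $d\ge1$. Bernstein's inequality for operators (Minsker, 2017) gives
$$P\Big(\Big\|n^{-1}\sum_iX_i-EX_1\Big\|_{\rm op}>1/2\Big)\le Cd\,e^{-cn/U}.$$

**(T2)** Let the pairs $(\xi_i,G_i)$ be independent, where $\xi_i$ is a centered $G_i$-Lipschitz random function with $\xi_i(0)=0$. Let $\sigma_i$ be independent random signs. For bounded $T\subset\mathbb R^n$ and $k\ge1$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
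$$\Big[\sup_{t\in T}\Big|\sum_i\xi_i(t_i)\Big|\Big]_k\le4\Big[\sup_{t\in T}\Big|\sum_i\sigma_iG_it_i\Big|\Big]_k .$$

**(T3)** Let $Z$ be a function of independent variables, and let $Z^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. For $k\ge2$, Theorems 2 and 4 of Boucheron et al. (2005) give
$$[Z-EZ]_k\le Ck\Big[\Big(\sum_i(Z-Z^{(i)})_+^2\Big)^{1/2}\Big]_k .$$

**(T4)** For martingale differences $Y_l$ and $k\ge2$, we have $[\sum_lY_l]_k\le k(\sum_l[Y_l]_k^2)^{1/2}$ (Burkholder, 1988).

**Proof of Proposition 1.** In all three cases $\psi$ is bounded, so $G$ can be taken constant.

In (a), let $\Lambda(z)=1/(1+e^{-z})$. Then $\psi(y,z)=\Lambda(z)-1\{y=1\}$ and $R_x'(t)=\Lambda(f_0(x)+t)-\Lambda(f_0(x))$. In (b), $\psi(y,z)=1\{y\le z\}-\tau$ and $R_x'(t)=P(y-f_0(x)\le t\mid x)-\tau$. The oscillation bound and the expansion of $R_x'$ follow in both cases. As $R_x'$ is nondecreasing, the expansion gives $R_x(t)\ge c\min(t^2,|t|)$, which suffices on a bounded range.

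In (c), take $\varrho'$ right-continuous. Fubini's theorem gives $E[\operatorname{osc}_I\psi\mid x]\le\|g\|_\infty|d\varrho'|(\mathbb R)|I|$. The function $R_x$ is even and does not depend on $x$, and
$$
R_x'(t)=\int_0^\infty\varrho'(u)\{g(u-t)-g(u+t)\}\,du>0\qquad(t>0).
$$
Also $R_x''(t)=\int g(t-u)\,d\varrho'(u)$ is Lipschitz, and $R_x''(0)=-\int g'\varrho'>0$. These facts imply (A2). □

**Proof of Lemma 1.** By (A5), $\|f\|_\infty\le M\kappa\|f\|_\lambda$, so $\|\phi_x\|_\lambda\le M\kappa$. By (A4), $E\|\phi_x\|_\lambda^2=\sum_js_j/(s_j+\lambda)\le CD$.

Apply (T1) to $\phi_i\otimes\phi_i$, and the scalar Bernstein inequality to the $h_i$. The norm comparison and the bound on $n^{-1}\sum_i h_i$ then fail with probability at most $CDe^{-cn/\kappa^2}$. By (5) this is at most $e^{-q}$. When they hold, $\|h\|_n^2\le C\kappa^2D$.

For (6), we use the operator inequality $\lambda^{1-2r}\mathcal L^{2r}\le\mathcal L+\lambda$, as in Lian and Guo (2026). It gives
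$$\lambda|\langle f_0,f\rangle_{\mathcal H}|\le M\lambda\|\mathcal L^rf\|_{\mathcal H}\le M\lambda^{\beta/2}\|f\|_\lambda.\qquad\square$$

**Proof of Lemma 2.** By (A1), $R_x'(t)=E[\psi(y,f_0(x)+t)\mid x]$ is Lipschitz on the feasible range. Put $t_0=1/(2M^2)$. By (A2), $\mu\le R_x'(t)/t\le2M$ for $0<|t|\le t_0$.

Choose a continuous $\chi$ with $1_{[-\delta,\delta]}\le\chi\le1_{[-2\delta,2\delta]}$, and define
$$
Q_i(0)=0,\qquad Q_i'(t)=\chi(t)R_{x_i}'(t)+(1-\chi(t))\mu t .
$$
Then (i) holds. We have $Q_i=R_{x_i}$ on $[-\delta,\delta]$ and $Q_i\le R_{x_i}$ on $[-t_0,t_0]$. For feasible $t$ with $|t|>t_0$,
$$Q_i(t)\le4M\delta^2+t^2/(4M)\le t^2/M\le R_{x_i}(t).$$

Let $z_i(t)$ be the projection of $f_0(x_i)+t$ onto $[-B,B]$, and set
$$\zeta_i(t)=\psi(y_i,z_i(t))-E\psi(y_i,z_i(t)).$$
Then (ii) follows from (A1) with $G_i=CG(x_i,y_i)$. For feasible $t$, the loss difference in (iii) equals $R_{x_i}(t)+\xi_i(t)$, which proves (iii). □

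**Proof of Lemma 3.** Let $G^*=\max_i(G_i+G_i')$, where $G_i'$ is an independent copy of $G_i$. Then $[G^*]_{4q}\le Cqn^{1/(4q)}\le Cq$.

Put $Z=\|n^{-1}\sum_i\sigma_iG_i\phi_i\|_\lambda$, so that $EZ^2\le C\varepsilon^2$. If the unit vector $e$ attains this norm, then $Z-Z^{(i)}\le G^*|e(x_i)|/n$. By (T3), Lemma 1 and (5),
$$[Z]_{4q}\le C\varepsilon+Cq^2/\sqrt n\le C\varepsilon.$$

Let $\Xi(\theta)=n^{-1}\sum_i\xi_i(\theta(x_i))$ and $T(t)=\sup_{\|\theta\|_\lambda\le t}|\Xi(\theta)|$. By (T2), $[T(t)]_{4q}\le Ct\varepsilon$. Hence
$$Y=1+\varepsilon^{-2}\sum_{l\ge0}2^{-3l/2}T(2^l\varepsilon)$$
satisfies $[Y]_{4q}\le C$. For every $\theta$ we have $|\Xi(\theta)|\le3Y\varepsilon^{1/2}\max(\varepsilon,\|\theta\|_\lambda)^{3/2}$. Using $Q_i(t)\ge\mu t^2/2$ and (6), we obtain
$$
\langle v,\theta\rangle-F(\theta)\le-\frac\mu4\|\theta\|_\lambda^2+(\|v\|_\lambda+C\varepsilon)\|\theta\|_\lambda+3Y\varepsilon^{1/2}\max(\varepsilon,\|\theta\|_\lambda)^{3/2}.
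$$
The left side vanishes at $\theta=0$. Therefore
$$\|\theta_v\|_\lambda\le C(\|v\|_\lambda+Y^2\varepsilon),\qquad 0\le W(v)\le C(\|v\|_\lambda^2+Y^4\varepsilon^2),$$
which proves the first two claims.

Evaluating the resampled objective at $\theta_v$ gives $W(v)-W^{(i)}(v)\le G^*|\theta_v(x_i)|/n$. By (T3),
$$[W(v)-V(v)]_q\le Cq[G^*]_{2q}[\theta_v]_{2q}/\sqrt n\le Cq^2(\varepsilon+\|v\|_\lambda)/\sqrt n .$$
Since $\eta^2=q^2\varepsilon/\sqrt n$, this is the third claim. □

**Proof of Lemma 4.** The function $V$ is finite and convex, hence continuous. By Lemma 3, $V(v)-A\|v\|_\lambda^2\le C_0(\varepsilon^2-\|v\|_\lambda^2)$, while $V(0)\ge0$. So a maximizer exists and has norm at most $\varepsilon$.

By maximality, for every $a$,
$$
0\le E\Delta(a)\le A\|a\|_\lambda^2+\langle a,2Av_*-\bar\theta\rangle .
$$
Letting $a\to0$ along each direction shows that $\bar\theta=2Av_*$. The bound on $E\Delta(a)$ follows.

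Write $\widetilde W=W-V$. Since $\Delta(a)\ge0$,
$$
\langle a,\theta_*-\bar\theta\rangle\le\widetilde W(v_*+a)-\widetilde W(v_*)+E\Delta(a).
$$
Take $a=\pm\eta e$ and apply Lemma 3. This gives $\eta[\langle e,\theta_*-\bar\theta\rangle]_q\le C\eta^2$. □

**Proof of Lemma 5.** Fix $i$ and $e$, and put $\Delta_2(a)=\Delta(a)+\Delta(-a)$. For $L>0$ define
$$
S(L)=\frac nL\Delta_2\Big(\frac{2L\phi_i}n\Big),\qquad 
S_e(L)=\frac{S(L)}{\sqrt{h_i}}+\frac n{L\sqrt{h_i}}\Delta_2\Big(\frac{L\sqrt{h_i}\,e}n\Big).
$$
By Lemma 4, $ES(L)\le8ALh_i/n$ and $ES_e(L)\le10AL\sqrt{h_i}/n$.

Suppose that $\vartheta$ solves the problem at $v_*$ after an $L$-Lipschitz function is added to $\xi_i$. Its value in the unchanged problem is at least $W(v_*)-(L/n)|\vartheta(x_i)-u_i|$. Using $\vartheta$ as a candidate in $W(v_*+a)$ gives
$$
\Delta(a)\ge\langle a,\vartheta-\theta_*\rangle-\frac Ln|\vartheta(x_i)-u_i|\qquad(a\in\mathbb V).
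$$
Take first $a=\pm2L\phi_i/n$ and then $a=\pm L\sqrt{h_i}\,e/n$. We get
$$
|\vartheta(x_i)-u_i|\le S(L),\qquad|\langle e,\vartheta-\theta_*\rangle|\le S_e(L). \tag{8}
$$

Let $L_0=2EG_i$. Replace $y_i$ by an independent draw from its law conditioned on $G_i\le L_0$, and keep $v_*$ and $\bar\theta$ fixed. Mark quantities computed from the new sample by $\dagger$. They are independent of $y_i$. The law of the new sample has density at most $2$ with respect to the old law, so
$$ES^\dagger(L)\le CLh_i/n,\qquad ES_e^\dagger(L)\le CL\sqrt{h_i}/n.$$

For $l\ge0$ let $\Omega_l=\{2^l\le G_i<2^{l+1}\}$ and $L_l=2^{l+1}+L_0$. On $\Omega_l$ the function $\xi_i-\xi_i^\dagger$ is $L_l$-Lipschitz. Applying (8) to the new sample, with $\vartheta=\theta_*$, shows that on $\Omega_l$
$$
|u_i-u_i^\dagger|\le S^\dagger(L_l),\qquad|\langle e,\theta_*-\theta_*^\dagger\rangle|\le S_e^\dagger(L_l).
$$

Abbreviate $\Gamma_*=\Gamma(\langle e,\theta_*-\bar\theta\rangle)$. By independence, $E[\zeta_i(u_i^\dagger)\Gamma_*^\dagger]=0$. Hence
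$$
|E\widehat\zeta_i\Gamma_*|\le E[G_i|\Gamma_*-\Gamma_*^\dagger|]+\|\Gamma\|_\infty E|\widehat\zeta_i-\zeta_i(u_i^\dagger)| .
$$
The first term is at most
$$\operatorname{Lip}(\Gamma)\sum_l2^{l+1}P(\Omega_l)ES_e^\dagger(L_l)\le C\operatorname{Lip}(\Gamma)\sqrt{h_i}/n.$$

For the second term, let $I_l$ be the open interval with center $u_i^\dagger$ and radius $S^\dagger(L_l)+1/n$. It is independent of $y_i$ and contains $u_i$ on $\Omega_l$. By Lemma 2(ii),
$$
E|\widehat\zeta_i-\zeta_i(u_i^\dagger)|\le\sum_l4^{-l}E[G_i^2\operatorname{osc}_{I_l}\zeta_i]\le C\sum_l4^{-l}E|I_l|\le Ch_i/n .\qquad\square
$$

**Proof of Lemma 6.** Let $\bar u_i=Eu_i$, $\nu_i=\operatorname{Var}u_i$ and $d_i=Q_i'(u_i)-\gamma_iu_i$. We first show that
$$
E|d_i|\le C(\nu_i+|\bar u_i|),\qquad \bar u_i\,EQ_i'(u_i)\ge\mu\bar u_i^2-C\nu_i|\bar u_i| . \tag{9}
$$
The first inequality follows from $|d_i|\le C\min(u_i^2,|u_i|)\le C\{(u_i-\bar u_i)^2+|\bar u_i|\}$.

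For the second, we may assume $\bar u_i\ge0$ by symmetry. If $\bar u_i$ is below a small constant, then, since $\gamma_i\ge2\mu$,
$$EQ_i'(u_i)\ge2\mu\bar u_i-C(\bar u_i^2+\nu_i)\ge\mu\bar u_i-C\nu_i.$$
Otherwise the same bound follows from $Q_i'(u)\ge\mu u-Cu_-$ and $u_-\le(u-\bar u_i)^2/(4\bar u_i)$.

*The covariance.* Let $\Sigma$ be the covariance operator of $\theta_*$. By Lemma 1, $n^{-1}\sum_i\|\Sigma\phi_i\|_\lambda^2\le\frac32\|\Sigma\|_{\rm HS}^2$. Since $\nu_i=\langle\phi_i,\Sigma\phi_i\rangle$,
$$
\|\nu\|_n\le C\kappa\|\Sigma\|_{\rm HS}. \tag{10}
$$
Define the operator $\mathcal A$ on $\mathbb V$ by
$$\langle f,\mathcal Ag\rangle=\frac1n\sum_i\gamma_if(x_i)g(x_i)+2\lambda\langle f,g\rangle_{\mathcal H}. \tag{11}$$
Then $c\le\mathcal A\le C$. Insert the centered random function $g=\Sigma(\theta_*-\bar\theta)$ in (7) and take expectations. This gives
$$
c\|\Sigma\|_{\rm HS}^2\le\operatorname{tr}(\mathcal A\Sigma^2)=-\frac1n\sum_i\|\Sigma\phi_i\|_\lambda\,E[(\widehat\zeta_i+d_i)Z_i], \tag{12}
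$$
where $Z_i=\langle e_i,\theta_*-\bar\theta\rangle$ and $e_i$ is a unit vector with $\Sigma\phi_i=\|\Sigma\phi_i\|_\lambda e_i$.

By Lemma 4, $[Z_i]_q\le C_1\eta$ for a constant $C_1$. Let $\Gamma$ be the projection onto $[-3C_1\eta,3C_1\eta]$. Then $[Z_i-\Gamma(Z_i)]_2\le C\eta3^{-q/2}$. Also $[\widehat\zeta_i+d_i]_2\le C\kappa$ by Lemma 3. Replacing $Z_i$ by $\Gamma(Z_i)$ therefore changes each expectation in (12) by at most $C/n$. Lemma 5 and (9) now give
$$
|E[(\widehat\zeta_i+d_i)Z_i]|\le C\big\{\sqrt{h_i}/n+\eta(h_i/n+\nu_i+|\bar u_i|)\big\}.
$$
By the Cauchy–Schwarz inequality in (12),
$$\|\Sigma\|_{\rm HS}\le C\big\{\sqrt D/n+\eta(w+\|\nu\|_n+\|\bar\theta\|_\lambda)\big\}.$$
Combine this with (10) and $\kappa\eta\le C/q$. For large $q$ we obtain
$$
\|\nu\|_n\le Cw+C\|\bar\theta\|_\lambda/q . \tag{13}
$$

*The mean.* Take $g=\bar\theta$ in (7) and take expectations. Lemma 5 with $\Gamma\equiv1$ gives $|E\widehat\zeta_i|\le Ch_i/n$. Together with (6), (9) and Lemma 1, this yields
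$$
\frac\mu2\|\bar\theta\|_\lambda^2\le\langle v_*,\bar\theta\rangle+C(b+\|\nu\|_n)\|\bar\theta\|_\lambda .
$$
By Lemma 4, $\langle v_*,\bar\theta\rangle=\|\bar\theta\|_\lambda^2/(2A)\le\frac\mu4\|\bar\theta\|_\lambda^2$. Inserting (13) completes the proof. □

**Proof of Theorem 1.** First condition on a design in $\mathcal E$. From $E\Delta(-v_*)\ge0$ and Lemma 6 we get $V(v_*)-V(0)\le\langle v_*,\bar\theta\rangle\le Cb^2$. The maximality of $v_*$ then implies
$$
V(v)-V(0)\le A\|v\|_\lambda^2+Cb^2\qquad(v\in\mathbb V). \tag{14}
$$

Every minimizer $\vartheta$ of $F$ satisfies $\langle v,\vartheta\rangle\le W(v)-W(0)$. For a measurable choice of $\vartheta$, take expectations and maximize over $\|v\|_\lambda=b$. This gives $\|E\vartheta\|_\lambda\le Cb$. Lemma 3 gives $[\vartheta]_{2q}\le C\varepsilon$.

Let $t=b+\eta$. For a unit vector $e\in\mathbb V$, all minimizers satisfy
$$|\langle e,\vartheta\rangle|\le U(e):=t^{-1}\max_\pm\{W(\pm te)-W(0)\}.$$
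By (14) and Lemma 3, $[U(e)]_q\le Ct$. By projection onto $\mathbb V$, the bound $[\langle e,\vartheta\rangle]_q\le Ct$ extends to unit vectors of $\mathcal H$.

Apply the same bound to the normalized nonzero $\phi_i$. All minimizers then satisfy $\max_i|\vartheta(x_i)|\le U^*$, for one random variable $U^*$ with
$$[U^*]_q\le Cn^{1/q}\kappa t\le C/q.$$
In particular $P(U^*>\delta)\le e^{-q}$.

Suppose that $U^*\le\delta$. By the representer theorem, the solutions of (3) lie in $\mathbb V$. Consider the objective in (3) as a function of $f-f_0$, minus its value at $f_0$. By Lemma 2(iii), it is at least $F$ on the feasible set. It equals $F$ at every minimizer of $F$, and these minimizers are feasible. Hence $\theta=\widehat f_j-f_0$ minimizes $F$. The constraints are inactive there, so for a convex loss this solution is also the unique unconstrained one.

We now drop the conditioning. Let $\vartheta=\theta$ on $\mathcal E\cap\{U^*\le\delta\}$, let $\vartheta$ be a measurable minimizer of $F$ on the rest of $\mathcal E$, and let $\vartheta=0$ outside $\mathcal E$. Then $\vartheta$ satisfies all four claims, and $P(\theta\ne\vartheta)\le2e^{-q}$.

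For either version of the estimator,
$$\ell(y_i,\widehat f_j(x_i))-\ell(y_i,f_0(x_i))\ge-G(x_i,y_i)|\theta(x_i)|.$$
Comparing the objective at $\widehat f_j$ and at $f_0$ therefore gives the crude bound
$$
\|\theta\|_\lambda\le C\|\theta\|_{\mathcal H}\le\frac C{\lambda n}\sum_iG(x_i,y_i). \tag{15}
$$
By Hölder's inequality, $[\theta-\vartheta]_k\le Ck\lambda^{-1}e^{-\sqrt q/2}$. This tends to zero faster than any power of $\lambda$, so the four claims pass to $\theta$. □

**Proof of Theorem 2.** Let $k=\max(2,\sqrt q)$. By Markov's inequality it suffices to prove
$$[\bar f-f_0]_k\le C(b+\varepsilon/\sqrt m).$$
If $\lambda>\lambda_0$, this follows from (15), which holds for all $\lambda\le M$. So let $\lambda\le\lambda_0$.

Put $Y_l=\widehat f_l-E\widehat f_l$, $Z_l=Y_1+\dots+Y_l$, $Z_0=0$ and $T=[Z_m]_k$. By Jensen's inequality, $[Z_l]_k\le T$ for $l\le m$. We have
$$
\|Z_m\|_\lambda^2=\sum_l\|Y_l\|_\lambda^2+2\sum_l\langle Y_l,Z_{l-1}\rangle .
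$$
The terms of the last sum are martingale differences. By independence and Theorem 1, $[\langle Y_l,Z_{l-1}\rangle]_k\le C(b+\eta)T$. Using the better of (T4) and the triangle inequality,
$$
T^2\le Cm\varepsilon^2+C\min(m,k\sqrt m)(b+\eta)T\le Cm\varepsilon^2+C(mb+\sqrt m\,\varepsilon)T,
$$
because $k\eta\le C\varepsilon$. Thus $T/m\le C(b+\varepsilon/\sqrt m)$. Finally, $\|E\bar f-f_0\|_\lambda\le Cb$ by Theorem 1. □

**Proof of Corollary 1.** After enlarging $M$, the stated $\lambda$ satisfies (4) with $\iota=\beta-s$. Both $\lambda^{-p}/N$ and $\lambda^{-p-s}/n^2$ are then $O(\lambda^\beta)$. The condition $m\lesssim m_*$ is equivalent to $n^{-2/(\beta+p+s)}\lesssim N^{-1/(\beta+p)}$. □

## Appendix B: On the sharpness of the number of machines

Since $E\bar f=E\widehat f_1$, both proofs concern one machine.

**Proof of Theorem 3.** Here $D=\kappa^2$ and $w=\varepsilon^2=\lambda^{-s}/n$. We may assume $w\ge\lambda^{\beta/2}$, since otherwise the claim is trivial. Then $b\le2\varepsilon^2$. As $n\to\infty$ we have $q\to\infty$ and $\varepsilon\to0$.

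Let $\theta=\widehat f_1-f_0$, $u_i=\theta(x_i)$ and $\psi_i=\psi(y_i,f_0(x_i))$. Given $X$, the variable $\psi_i$ is centered with variance $\gamma_i=\Lambda'(f_0(x_i))$. Put $d_i=\Lambda(f_0(x_i)+u_i)-\Lambda(f_0(x_i))-\gamma_iu_i$. The first-order condition is
$$
\frac1n\sum_i(\psi_i+\gamma_iu_i+d_i)g(x_i)+2\lambda\langle\theta+f_0,g\rangle_{\mathcal H}=0\qquad(g\in\mathcal H). \tag{16}
$$
The function $\omega=-\frac12f_0\Lambda''(f_0)$ is bounded and almost surely positive. We claim that
$$
E\Big[\frac1n\sum_i\omega(x_i)u_i^2\Big]\ge c\varepsilon^2 . \tag{17}
$$

On $\mathcal E$, define $\mathcal A$ on all of $\mathcal H$ by (11), and let
$$\mathcal T=\frac1n\sum_i\gamma_i\phi_i\otimes\phi_i,\qquad \theta^\circ=-\mathcal A^{-1}\frac1n\sum_i\psi_i\phi_i.$$
By (16) and (6), $\|\theta-\theta^\circ\|_\lambda\le C(b+\max_i|u_i|\,\|\theta\|_\lambda)$. Theorem 1 then gives $[(\theta-\theta^\circ)1_{\mathcal E}]_2=o(\varepsilon)$.

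The conditional covariance of $\theta^\circ$ is $\mathcal A^{-1}\mathcal T\mathcal A^{-1}/n$. Hence $E[\theta^\circ(x_i)^2\mid X]\le C\kappa^2/n=C\varepsilon^2$, and
$$
\frac1n\sum_i\gamma_iE[\theta^\circ(x_i)^2\mid X]=\frac1n\|\mathcal A^{-1/2}\mathcal T\mathcal A^{-1/2}\|_{\rm HS}^2 .
$$
The eigenfunctions of $\mathcal L$ with $s_j\ge3\lambda$ span a space of dimension at least $cD$. On that space Lemma 1 gives $\|g\|_n^2\ge\|g\|_\lambda^2/4$, so $\langle g,\mathcal Tg\rangle\ge c\langle g,\mathcal Ag\rangle$. By the min–max principle, the last display is at least $c\varepsilon^2$.

It follows that, for every $t>0$,
$$E\Big[1_{\mathcal E}\frac1n\sum_i\omega(x_i)\theta^\circ(x_i)^2\Big]\ge t\varepsilon^2\{c-CP(\omega(x)<t)\}.$$
Fix $t$ small enough that the bracket is positive, and replace $\theta^\circ$ by $\theta$. This proves (17).

Now take $g=f_0$ in (16) and take expectations. Taylor's formula gives $-d_if_0(x_i)\ge\omega(x_i)u_i^2-C|u_i|^3$. By Theorem 1 and Lemma 1, $E[n^{-1}\sum_i|u_i|^3]=o(\varepsilon^2)$. The penalty term is $O(\lambda^{\beta/2})$, by (6) and $\beta\le2$. Therefore
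$$
E\Big[\frac1n\sum_i\gamma_if_0(x_i)u_i\Big]\ge c\varepsilon^2-C\lambda^{\beta/2}.
$$
The left side equals $\int\gamma f_0\,E\theta\,d\rho_x+E\langle Z,E(\theta\mid X)\rangle$, where
$$Z=\frac1n\sum_i\gamma_if_0(x_i)\phi_i-E[\gamma(x)f_0(x)\phi_x].$$
Since $[Z]_2\le C\varepsilon$, Theorem 1 bounds the second term in absolute value by $C\varepsilon b=o(\varepsilon^2)$. The first term is at most $C\|E\theta\|$, which proves the theorem. □

**Proof of Theorem 4.** Put
$$\lambda_n=n^{-2/(\beta+p+s)},\qquad J=\lfloor\lambda_n^{-p}\rfloor,\qquad \pi=\lambda_n^s/4,\qquad a=\lambda_n^{\beta/2}.$$
Let $x$ take each of the values $1,\dots,2J$ with probability $\pi$, and the value $0$ with the remaining probability $\pi_0\ge1/2$. Define
$$K(j,j')=\frac{\lambda_n1\{j=j'\}}{P(x=j)},\qquad f_0(j)=a1\{j=0\}.$$
Then $K\le4$, $\|f\|_{\mathcal H}^2=\|f\|^2/\lambda_n$, and $\mathcal L=\lambda_nI$ on a space of dimension $2J+1$. Also $\|f\|_\infty\le\pi^{-1/2}\|f\|=2\|f\|^{1-s}\|f\|_{\mathcal H}^s$ and $\|\mathcal L^{-r}f_0\|_{\mathcal H}\le1$. So (A3)–(A5) hold with constants independent of $n$.

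Fix a smooth distribution function $\Phi_1$ with compactly supported density and $\Phi_1(t)=\tau+t$ near zero. Let $\Phi_2(t)=\Phi_1(t)-t^2\chi(t)$, where $\chi\ge0$ is a smooth bump equal to one near zero. Rescale $\chi$ to a support small enough that $\Phi_2$ is a distribution function. Let $y-f_0(x)$ have distribution function $\Phi_1$ if $x\le J$, and $\Phi_2$ otherwise. Proposition 1(b) gives (A1) and (A2) with $B=2$.

Write $\omega=\lambda/\lambda_n$. The local problem separates over the values of $x$, and $\widehat f_1(j)$ minimizes
$$\frac1n\sum_{i:x_i=j}\ell(y_i,t)+\omega P(x=j)t^2.$$

*Case $\omega\le1$.* Let $\nu=n\pi$, which tends to infinity. Suppose that a value $j\ge1$ is observed $l$ times and has error distribution $\Phi$. Then $\widehat f_1(j)\le t$ exactly when the right derivative of the objective at $t$ is nonnegative. Hence
$$
P(\widehat f_1(j)\le t\mid l)=P\{\operatorname{Bin}(l,\Phi(t))\ge i_t\},\qquad i_t=\lceil\tau l-2\omega\nu t\rceil .
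$$
Since $\Phi_1\ge\Phi_2$, the integrand in
$$
E\widehat f_1(J+1)-E\widehat f_1(1)=\int\big\{P(\widehat f_1(1)\le t)-P(\widehat f_1(J+1)\le t)\big\}\,dt
$$
is nonnegative, and this remains true for each fixed value of the count $l$.

For large $n$, we have $\nu/2\le l\le2\nu$ with probability at least $1/2$. For such $l$, for $0\le t\le\nu^{-1/2}$ and for $u\in[\Phi_2(t),\Phi_1(t)]$, we have $|i_t-lu|\le C\sqrt\nu$. The local de Moivre–Laplace theorem gives
$$
\frac d{du}P\{\operatorname{Bin}(l,u)\ge i_t\}=l\,P\{\operatorname{Bin}(l-1,u)=i_t-1\}\ge c\sqrt\nu .
$$
So the integrand is at least $c\sqrt\nu\,t^2$ on $[0,\nu^{-1/2}]$, and the integral is at least $c/\nu$. One of the two groups of $J$ values therefore has absolute bias at least $c/\nu$ at each value. Thus
$$
\|E\widehat f_1-f_0\|^2\ge cJ\pi/\nu^2\ge c\lambda_n^{-p-s}/n^2=c\lambda_n^\beta .
$$

*Case $\omega>1$.* Let $\widehat t=\widehat f_1(0)$ and $d=E\widehat t-a$. The objective defining $\widehat t$ is $1$-strongly convex, so deleting its $i$th term moves the minimizer by at most $1/n$. The Efron–Stein inequality gives $\operatorname{Var}\widehat t\le1/n$.

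The first-order condition is
$$
\frac1n\sum_{i:x_i=0}(1\{y_i<\widehat t\}-\tau)\le-2\omega\pi_0\widehat t\le\frac1n\sum_{i:x_i=0}(1\{y_i\le\widehat t\}-\tau).
$$
In the $i$th term, bound $\widehat t$ by its leave-one-out version plus or minus $1/n$, and take expectations. Since $\Phi_1$ is Lipschitz and $|\Phi_1(u)-\tau-u|\le Cu^2$, we get
$$
-2\omega(a+d)=E\Phi_1(\widehat t-a)-\tau+O(1/n)=d+O(d^2+1/n),
$$
uniformly in $\omega>1$.

If $|d|\le a/2$, this forces $a/2\le C(a^2+1/n)$. That is false for large $n$, because $a\to0$ and $na\to\infty$. Hence $\|E\widehat f_1-f_0\|^2\ge\pi_0a^2/4\ge\lambda_n^\beta/8$.

In both cases the squared bias is at least $c\lambda_n^\beta=cn^{-2\beta/(\beta+p+s)}$. □
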